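\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\HB}{\hfill{$\Box$}}
\newcommand{\hd}[1]{\par\medskip\noindent\emph{#1}}
\newcommand{\call}{\mathsf{call}}
\newcommand{\ret}{\mathsf{return}}

\begin{document}

\title{Dijkstra's Self-Stabilization Problem on an Undirected Ring Takes
$\Theta(n\log n/\log\log n)$ Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dijkstra asked for a ring of $n$ machines, each reading only its
neighbours, such that for every initial state and every order of moves
eventually exactly one machine at a time can move, and all machines keep
moving. The best bounds known to us on the worst-case number of moves this
takes are quadratic. We prove that on the undirected ring the optimum is
$\Theta(n\log n/\log\log n)$. The lower bound holds for all solutions,
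whatever their number of states. The matching solution uses $O(\log n)$
states per machine if programs may depend on the position in the ring, and
$O(n\log n)$ states if all machines but two are identical.
\end{abstract}

\section{Introduction}

Self-stabilization began with a concrete problem, posed by Dijkstra in
\cite{Dij74}. Machines are placed on a ring. Depending on its own state and
on the states of its neighbours, a machine may be \emph{privileged}, that
is, able to move. An adversary chooses the initial states and then
repeatedly selects a privileged machine. One has to program the machines so
that each of them is selected infinitely often and, from some moment on,
exactly one of them is privileged.

Until that moment the system does not provide mutual exclusion, so one wants
it to come early. Apt and Shoja \cite{AS19} recast Dijkstra's solutions as
strategic games with schedulers, defined \emph{self-stabilization in $k$
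steps}, and showed that for his first solution the least $k$ is
$\frac12(3n+1)(n-2)$. Chernoy, Shalom and Zaks \cite{CSZ10} showed that his
three-state solution, in which a machine reads both neighbours, is quadratic
too. They also designed a solution that takes $\frac56n^2+O(n)$ steps, which
is the best bound we know of.

These results are about particular solutions. Here we determine, up to a
constant factor, the complexity of the problem itself on the undirected
ring. It is neither quadratic nor linear.

\begin{description}
\item[upper bound:] There is a solution that takes $O(n\log n/\log\log n)$
steps. As in Dijkstra's three-state solution, the machines can tell left
from right and all but two of them are identical. Each has $O(n\log n)$
states. If programs may depend on the position, then $O(\log n)$ states
suffice, and for each fixed $\varepsilon>0$ a constant number of states
suffices for $O(n^{1+\varepsilon})$ steps.

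\item[lower bound:] Every solution takes $\Omega(n\log n/\log\log n)$ steps
in the worst case. This is so even if all machines are different and have
infinitely many states.
\end{description}

Neither bound is specific to rings. The upper bound on the number of steps
holds, with position-dependent programs, on every connected undirected graph
with $n$ nodes. The lower bound holds on every such graph with the diameter
in place of $n$.

We use the framework of \cite{AS19}, recalled in Section \ref{sec:prel}. The
solution is presented in Section \ref{sec:sol} and analyzed in Section
\ref{sec:analysis}. Section \ref{sec:lower}, which can be read independently
of these two, contains the lower bound. Earlier work, including the
techniques we borrow, is discussed in the last section. Logarithms are to
the base 2 unless another base is shown.

\section{Preliminaries}
\label{sec:prel}

In a \bfe{strategic game} each player $i$ has a non-empty set of
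\bfe{strategies} and a real-valued \bfe{payoff function} $p_i$. The latter
is defined on the \bfe{joint strategies}, the tuples $s$ that list one
strategy $s_i$ per player. A \bfe{better response} of $i$ given $s$ is a
strategy that, substituted for $s_i$, strictly increases $p_i$. We call $i$
\bfe{privileged} in $s$ if it has a better response given $s$. The following
notions are those of \cite{AS19}.

\begin{definition}
\mbox{}
\begin{itemize}
\item A joint strategy is \textbf{legitimate} if it has exactly one
privileged player.

\item A \textbf{scheduler} $f$ assigns a better response $f(s,i)$ to each
joint strategy $s$ and each player $i$ privileged in $s$. In a \textbf{step}
one privileged player $i$ is selected and \textbf{moves}, that is, replaces
$s_i$ by $f(s,i)$.

\item An \textbf{improvement path generated by $f$} is a maximal sequence of
consecutive steps. It may start in any joint strategy.

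\item The scheduler $f$ \textbf{ensures self-stabilization in $k$ steps} if
in each such path every player moves infinitely often and every joint
strategy reached after $k$ or more steps is legitimate.
\end{itemize}
\end{definition}

So a scheduler decides how a player moves, but has no say in who is
selected. A finite sequence of consecutive steps is called a \bfe{run}. Next
we express the requirement that machines read only their neighbours.

\begin{definition}
Let $G$ be a connected undirected graph with at least two nodes. In a
\textbf{game on $G$} the players are the nodes, and $p_i(s)$ depends only on
the strategies of $i$ and of its neighbours. A scheduler is \textbf{local}
if the same is true of $f(s,i)$. We denote by $T(G)$ the least $k$ such that
in some game on $G$ some local scheduler ensures self-stabilization in $k$
steps.
\end{definition}

Nothing is lost by speaking of games instead of machines.

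\begin{note} \label{not:machines}
$T(G)$ is also the least $k$ for which some system of machines on $G$
self-stabilizes in $k$ moves.
\end{note}

\begin{proof}
A game on $G$ with a local scheduler is a system of machines. Conversely,
take a self-stabilizing system. If a machine has a choice of moves, fix one
for each state of its neighbourhood; this only removes executions. As all
machines move infinitely often, machine $i$ can move from a global state $s$
only finitely many times in succession. Let $p_i(s)$ be minus this number
and let $f(s,i)$ be the result of its first move. Then $i$ has a better
response exactly when the machine can move, and $f(s,i)$ is one. \HB
\end{proof}

\section{A fast solution}
\label{sec:sol}

We arrange $n\geq3$ machines in a chain $0,1,\ldots,n-1$, from left to
right. On a ring the remaining link is ignored. Following Dijkstra we call
machine $0$ the \emph{bottom}, machine $n-1$ the \emph{top}, and the others
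\emph{normal}.

Fix integers $a\geq2$ and $h\geq1$ with $a^h\geq n$. For an integer $c$ let
$\nu(c)$ be the largest $j\in\{0,\ldots,h-1\}$ such that $a^j$ divides $c$.
It depends only on $c$ modulo $a^{h-1}$. The state of machine $i$ consists
of
\begin{itemize}
\item two numbers $x_i,y_i\in\{0,1,2\}$,
\item a bit $\mu_i$, where $\mu_i=1$ means that $i$ is \bfe{marked},
\item a \bfe{message} from $\{0,\ldots,h\}\times\{0,1\}$,
\item an \bfe{address} $c_i$, which is a residue modulo $a^{h-1}$.
\end{itemize}
For the bottom machine $\mu_0=1$ and $c_0=0$ are constants.

For $i>0$ put $\sigma_i=(x_{i-1}+y_i)\bmod3$. Each of the machines $i-1$ and
$i$ can read $\sigma_i$ and can give it any value by changing its own
variable. A machine $i>0$ is
\[
\text{\bfe{idle} if }\sigma_i=0,\qquad
\text{\bfe{waiting} if }\sigma_i=2\text{ and }\mu_i=1,\qquad
\text{\bfe{called} otherwise.}
\]
The bottom machine is always waiting. So every waiting machine is marked.
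Machine $i$ is privileged if it is not idle and either $i=n-1$ or $i+1$ is
idle. There are two kinds of actions; variables not mentioned stay
unchanged.

\begin{description}
\item[$\call(j,\beta)$:] Machine $i$ makes $\sigma_{i+1}=1$ and, if $i>0$,
makes $\sigma_i=2$ and $\mu_i=1$. Its message becomes $(j,\beta)$.
Afterwards $i$ is waiting and $i+1$ is called.

\item[$\ret(j,\beta)$:] Machine $i$ makes $\sigma_i=0$ and sets
$\mu_i:=1-\mu_{i-1}$. Its message becomes $(j,\beta)$. Afterwards $i$ is
idle.
\end{description}

When selected, the bottom machine performs $\call(j,1)$, where $(j,\beta)$
is the message of machine 1, and the top machine performs $\ret(h,0)$.

A waiting normal machine $i$ sets $c_i:=c_{i+1}-1$ and $\nu:=\nu(c_i)$. It
\emph{uses} the message $(j,\beta)$ of machine $i+1$ as follows:
\[
\begin{array}{l@{\qquad}l@{\quad}c@{\quad}l}
(W1) & j>\nu & \to & \ret(j,\beta),\\
(W2) & j\leq\nu\land\beta=0 & \to & \ret(j,1),\\
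(W3) & j\leq\nu\land\beta=1 & \to & \call(j,1).
\end{array}
\]

A called normal machine $i$ sets $c_i:=c_{i-1}+1$ and $\nu:=\nu(c_i)$. If it
is marked, it uses the message $(j,\beta)=(0,0)$ and we say that it
\bfe{notices a mark}. Otherwise it uses the message $(j,\beta)$ of machine
$i-1$. Its rules are
\[
\begin{array}{l@{\qquad}l@{\quad}c@{\quad}l}
(C1) & j>\nu & \to & \call(j,\beta),\\
(C2) & j\leq\nu\land\beta=1 & \to & \call(j+1,0),\\
(C3) & j\leq\nu\land\beta=0 & \to & \ret(\nu,0).
\end{array}
\]

This is the \bfe{uniform} variant. All its normal machines are identical and
have $36(h+1)a^{h-1}$ states. In the \bfe{positional} variant the addresses
are dropped and machine $i$ takes $\nu:=\nu(i)$. This leaves $36(h+1)$
states.

The idea is as follows. An interval of non-idle machines behaves like a
stack of procedure calls, and only the stack that starts at the bottom is
genuine. Any other stack vanishes when its leftmost machine returns, and it
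leaves a mark behind. A stack that grows over a mark starts testing itself
by unwinding to depths of order $1,a,a^2,\ldots$. Because of this the
spurious stacks together grow by only $O(an)$. Marks are erased when they
are passed, so the tests of each of the $h$ depths add only $O(n)$ steps.

Either variant defines a game $\mathcal G$ on the chain. The strategies are
the states, and
\[
p_i(s):=\begin{cases}
0 & \text{if machine $i$ is privileged in $s$},\\
1 & \text{otherwise}.
\end{cases}
\]
A machine is not privileged right after it has called or returned. So the
programs define a local scheduler $f$, and the two meanings of `privileged'
agree.

\begin{theorem} \label{thm:upper}
Suppose that $n\geq3$, $a\geq2$ and $a^h\geq n$. In both variants $f$
ensures self-stabilization in $\mathcal G$ in $(110a+8h)n$ steps.
\end{theorem}

The proof takes up the next section. First we list the consequences.

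\begin{corollary} \label{cor:upper}
\mbox{}
\begin{enumerate}[(i)]
\item On the chain and on the undirected ring self-stabilization can be
ensured in $O(n\log n/\log\log n)$ steps, with $O(\log n)$ strategies per
player in the positional variant and $O(n\log n)$ in the uniform one.

\item For each fixed $h$ the positional variant ensures it there in
$O(n^{1+1/h})$ steps, with at most $36(h+1)$ strategies per player.

\item $T(G)=O(n\log n/\log\log n)$ for every connected undirected graph $G$
with $n$ nodes.
\end{enumerate}
\end{corollary}

\begin{proof}
$(i)$ Take $a=\lceil\sqrt{\log n}\,\rceil$ and $h=\lceil\log_an\rceil$. Then
$a^{h-1}<n$.

\noindent
$(ii)$ Take $a=\lceil n^{1/h}\rceil$.

\noindent
$(iii)$ Let $v_0,\ldots,v_{2n-2}$ be a walk around a spanning tree of $G$.
Take the solution from $(i)$ for a chain of $2n-1$ machines and let node
$v_i$ host machine $i$. A node is privileged if it hosts a privileged
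machine, and it then performs the move of the lowest such machine.
Consecutive machines are hosted by adjacent nodes, so this is a system of
machines on $G$. Its executions are executions of the chain, and every node
hosts a machine. Now apply Note \ref{not:machines}. \HB
\end{proof}

\section{An analysis of the solution}
\label{sec:analysis}

Throughout this section steps are made in $\mathcal G$ according to $f$.

\begin{note} \label{not:basic}
\mbox{}
\begin{enumerate}[(i)]
\item Some player is always privileged, and no step increases the number of
privileged players.
\item A privileged player stays privileged until it moves, and in the
meantime its neighbours do not move.
\end{enumerate}
\end{note}

\begin{proof}
The privileged players are the right ends of the maximal intervals of
non-idle players. There is such an interval, as player 0 is not idle. A call
extends an interval by one player, possibly joining it to the next one, and
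a return removes the last player of an interval. This proves $(i)$. Two
neighbours are never both privileged, which gives $(ii)$. \HB
\end{proof}

We now show that it is enough to study one order of selection. Call a run
\bfe{complete} if
\begin{itemize}
\item at its end all players except 0 are idle, and
\item each move of player 0 is followed by a later move of player 1, and
each move of a player $i\geq2$ by a later move of player $i-1$.
\end{itemize}

\begin{lemma} \label{lem:order}
Let $\pi$ be a complete run from $s$ to $s'$. Every improvement path
generated by $f$ that starts in $s$ begins with a run from $s$ to $s'$ in
which each player moves as many times as in $\pi$.
\end{lemma}

\begin{proof}
We use induction on the length of $\pi$. Let $\pi$ be non-empty; then player
1 moves in it. Let $i$ be the player selected first in the path. Suppose
that $i$ does not move in $\pi$. By Note \ref{not:basic}$(ii)$ it is
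privileged in $s'$, so $i=0$, and its neighbour 1 does not move in $\pi$, a
contradiction.

So $i$ moves in $\pi$, and by the same note it does so before any of its
neighbours. Its first move can therefore be brought to the front of $\pi$.
This changes neither $s'$ nor the relative order of the moves of any two
neighbours. What follows this move is thus a shorter complete run, and the
induction hypothesis applies. \HB
\end{proof}

\hd{Proof of Theorem \ref{thm:upper}.}
Fix a joint strategy $s$. We construct a complete run from $s$ that has at
most $(110a+8h)n$ steps and in which each of the players $1,\ldots,n-1$
moves. This suffices. By Lemma \ref{lem:order} every path from $s$ then
reaches a legitimate joint strategy within the stated number of steps, and
by Note \ref{not:basic}$(i)$ it is infinite and stays legitimate. By then
the players $1,\ldots,n-1$ have moved, and player 0 moves next. Since the
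same applies to every suffix of the path, all players move infinitely often.

\hd{Part 1: the run.}

We always select the rightmost non-idle player, whom we call the
\emph{head}. A call shifts the head one place to the right. A return to a
waiting neighbour shifts it one place to the left.

Take the maximal intervals of players from $\{1,\ldots,n-1\}$ that are not
idle in $s$ and cut them after each called player. Let
$[l_1,r_1],\ldots,[l_N,r_N]$ be the resulting intervals, from left to right.
Put $l_0=r_0=0$ and $l_{N+1}=n$.

The run consists of the \emph{stages} $N,N-1,\ldots,0$, in this order. Stage
$g$ begins with the head at $r_g$, and at that moment no player $i\leq r_g$
has moved yet. Throughout the stage all players from $l_g$ up to, but not
including, the head are waiting. A stage $g\geq1$ ends when $l_g$ returns,
which puts the head at $r_{g-1}$. Stage 0 ends with the first return of
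player 1 after the top player has moved in this stage. We shall see shortly
that all stages are finite.

Since waiting players are marked, the definition of a return yields two
facts.
\begin{description}
\item[(M1)] A player $i>l_g$ that returns in stage $g$ becomes unmarked. In
particular, every player $i>l_g$ that moves in stage $g$ is unmarked at its
end.
\item[(M2)] At the end of a stage $g\geq1$ one of the players $l_g-1$, $l_g$
is marked.
\end{description}
The players in $[l_g,r_g)$ are waiting when they first move in stage $g$,
and a player that has moved is called again only after it has returned. So
(M1) implies
\begin{description}
\item[(M3)] A player $w$ that notices a mark in stage $g$ satisfies
$w\geq r_g$ and was marked when the stage began.
\end{description}

Fix now a stage $g$. Once the top player moves, the message $(h,0)$ is
handed down by $(W1)$ until the stage ends. Except in the first step of the
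stage, a normal player computes its address from that of the player that
moved just before it. So there is an integer $\omega$ such that, up to the
move of the top player, each normal player $i$ uses the value
$\nu=\nu(i+\omega)$ in all its moves. In stage 0, and in the positional
variant, we can take $\omega=0$. We call $\nu(i+\omega)$ the \emph{level} of
$i$. For $j<h$ the integers of level at least $j$ form a residue class
modulo $a^j$.

Suppose that a player $e$ of level $j$ applies $(C3)$, and put $d=a^j$. We
say that $e$ starts a \emph{test} of level $j$. The head goes left by
$(W1)$, except that $e-d$ applies $(W2)$ and $e-2d$ performs $\call(j,1)$.
It then goes right through players that are unmarked by (M1). They apply
$(C1)$, except that $e-d$ applies $(C2)$. Finally $e$ performs
$\call(j+1,0)$. There are two exceptions to this course of events.
\begin{itemize}
\item If $g\geq1$ and $e-2d<l_g$, then $l_g$ returns and the stage ends.
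\item If $g=0$, then $e$ is a multiple of $d$. When $e=d$ the head turns
already at the bottom player, and it is $e$ that applies $(C2)$, again
performing $\call(j+1,0)$.
\end{itemize}
A test that does not end the stage is \emph{passed}. Not counting the final
call of $e$, a passed test takes at most $4d$ steps, and it takes the head
at least $d$ places to the left.

The stage therefore has the following shape. If $r_g$ is waiting, it opens
with zero or more returns and, unless these end the stage, one call. Then,
or at once if $r_g$ is called, comes the \emph{advance}. In it the head
\emph{reaches} consecutive players, each of which is called at that moment.
Each normal one either calls immediately or starts a test and calls when the
test is passed. The advance stops at the top player or at a test that is not
passed, and the stage closes with a sequence of returns.

So every stage is finite. Stage 0 closes with the returns of
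$n-1,n-2,\ldots,1$, and hence the whole run is complete. We record one more
consequence of the rules.
\begin{description}
\item[(A)] Suppose that a normal player of level $\nu$ uses a message
$(j,0)$ when the advance reaches it. If $j>\nu$, it passes on $(j,0)$.
Otherwise it starts a test and, if the test is passed, passes on
$(\nu+1,0)$.
\end{description}

\hd{Part 2: how far the head gets.}

Let $u_g$ be the rightmost position of the head in stage $g$. Put
$\rho_g=u_g-l_g+1$ and $\delta_g=l_{g+1}-l_g$.

\hd{Claim.} $\rho_g\leq2a\delta_g$ for every $g\geq1$.

\hd{Proof.}
Let $j\geq0$ be least such that $a^j\geq\delta_g$, so that
$a^j\leq a\delta_g$. If $j\geq h$, then $\rho_g\leq n\leq a\delta_g$. If
$u_g\leq l_{g+1}$, then $\rho_g\leq\delta_g+1$. So assume that $j<h$ and
$u_g>l_{g+1}$; in particular $g<N$.

By (M2) some $w\in\{l_{g+1}-1,l_{g+1}\}$ is marked when stage $g$ begins. If
$w>r_g$, then $w$ first moves in this stage when the advance reaches it.
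Otherwise $w=r_g=l_{g+1}-1$. Then, by the way the intervals were cut, $w$ is
called and the advance starts at $w$. In both cases $w$ notices its mark and
uses $(0,0)$.

Let $e$ be the least integer $e\geq w$ of level at least $j$. Then
\[
e\leq l_g+\delta_g+a^j-1<l_g+2a^j.
\]
The levels in $[w,e)$ are smaller than $j$. So by (A) each normal player in
$[w,e]$ that is reached by the advance uses a message $(j',0)$ with
$j'\leq j$. Hence if $e$ is a normal player and is reached, it starts a test
of level at least $j$. As $e-2a^j<l_g$, this test ends the stage. In every
case $u_g\leq e$, and so $\rho_g\leq2a^j\leq2a\delta_g$. \HB

\medskip
Since $\rho_0=n$ and $\sum_{g\geq1}\delta_g\leq n$, we get
\begin{equation} \label{eq:range}
\sum_{g=0}^N\rho_g\leq(2a+1)n.
\end{equation}

\hd{Part 3: counting the steps.}

Outside the passed tests stage $g$ has at most $3\rho_g$ steps: at most
$\rho_g$ each in the opening, the advance and the closing. It remains to
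count the steps in the passed tests.

Suppose that stage $g$ contains a test. Let $q$ be the first player that
uses a message with $\beta=0$ when the advance reaches it. By (A) so do all
normal players reached later. Fix $j<h$, put $d=a^j$, and consider a passed
test of level $j$, started by $e$. Then $q\leq e$ and $d\leq\rho_g$. The
intervals $(e-d,e]$ that belong to different tests of level $j$ in this
stage are disjoint, so at most one of them contains $q$.

For each of the other passed tests of level $j$ we have $q\leq e-d$. The
level of $e-d$ is at least $j$, so by (A) it passes on a message $(j',0)$
with $j'>j$. All levels in $(e-d,e]$ are at most $j$. If no mark were
noticed there, this message would travel unchanged and $e$ would not start a
test. So some $w\in(e-d,e]$ notices a mark. Call the intervals
$[td,(t+1)d)$, where $t$ is an integer, \emph{$j$-blocks}, and charge the
test to the $j$-block that contains $w$. A $j$-block meets at most two of
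the intervals $(e-d,e]$, so it is charged at most twice in one stage.

Call a passed test \emph{marginal} if its interval contains $q$ or if it is
charged to a block that contains $r_g$ or $u_g$. There are at most five
marginal tests of each level, so the marginal tests of stage $g$ take at
most
\[
5\sum_{j\,:\,a^j\leq\rho_g}4a^j\leq40\rho_g
\]
steps.

Take now a $j$-block charged by a test of stage $g$ that is not marginal. By
(M3) it meets $[r_g,u_g]$, so it lies inside $(r_g,u_g)$ and all its players
move in this stage. By (M1) they are unmarked at the end of this stage and
of all subsequent ones. So by (M3) the block is not charged in any
subsequent stage. At most $n/a^j$ $j$-blocks lie inside the chain. Hence
over the whole run the non-marginal passed tests of level $j$ take at most
$2\cdot4a^j\cdot n/a^j=8n$ steps.

By (\ref{eq:range}) and $a\geq2$, the length of the run is at most
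\[
43(2a+1)n+8hn\leq(110a+8h)n.
\]
\HB

\section{A matching lower bound}
\label{sec:lower}

We now turn to arbitrary games. The sets of strategies may be infinite and
may differ from player to player.

\begin{theorem} \label{thm:lower}
Let $G$ be a connected undirected graph of diameter $D\geq9$ and let
$m=\lfloor(D+1)/5\rfloor$. If in a game on $G$ a local scheduler ensures
self-stabilization in $k$ steps, then
\[
k\geq\frac{m\log m}{80\log(4\log m)}-1.
\]
\end{theorem}

Fix such a game and such a scheduler $f$. Choose an end of a shortest path
of length $D$ and sort the players into $D+1$ layers by their distance from
it. Group consecutive layers into \bfe{cells} $1,\ldots,m$ of five layers
each, adding the leftover layers to the last cell. Neighbours lie in the
same cell or in adjacent cells. The \emph{state} of a cell is the tuple of
the strategies of its players, and a cell \emph{moves} when one of its
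players does. From now on intervals are intervals of cells, and $|I|$ is the
number of cells in $I$.

Apart from the fact that every cell eventually moves, we need only two
properties of the game. The first is immediate from locality.

\begin{note} \label{not:replay}
Suppose that the cells $u<w$ do not move in a run from $s$ to $s'$. Then the
moves made in it by the cells strictly between $u$ and $w$ can be
\emph{replayed} on their own from any joint strategy that agrees with $s$ on
$[u,w]$. The result agrees with $s'$ on $[u,w]$.
\end{note}

\begin{note} \label{not:short}
A run in which some cell does not move has at most $k$ steps.
\end{note}

\begin{proof}
Take a player $i$ in the third layer of this cell. As $i$ moves in every
improvement path generated by $f$, it is privileged in some joint strategy.
Copy from there the strategies of $i$ and of its neighbours into the initial
joint strategy of the run. These players have no neighbours outside the
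cell, so the same steps can still be made, and $i$ now stays privileged
throughout. So each step starts in a joint strategy with at least two
privileged players. \HB
\end{proof}

The proof rests on the following dilemma. Suppose that activity spreads over
a long interval while some cell just behind it stays silent. Then the
adversary can plant this activity in the initial state, at the cost of
little space, and let it cross an interval in which many steps have already
been wasted. To prevent this, most cells have to move again each time the
distance to the front of the activity grows by a polylogarithmic factor. But
that is $\Omega(\log m/\log\log m)$ moves per cell.

\hd{Proof of Theorem \ref{thm:lower}.}
Put
\[
b=4\log m,\qquad\varepsilon=\tfrac1{64},\qquad
\varphi(x)=\varepsilon x\log_bx.
\]
Then $b\geq4$ and $\log_bm\leq b/4$. Moreover, since $\ln b>1$,
\begin{equation} \label{eq:log}
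x\log_b(y/x)\leq y-x\qquad\text{for }0<x\leq y.
\end{equation}

\hd{Part 1: the initial joint strategy.}

For an interval $I$ let $F(I)$ be the largest length of a run in which only
cells strictly between the two ends of $I$ move. It is finite by Note
\ref{not:short}. Call $I$ \emph{rich} if $F(I)\geq\varphi(|I|)$. Single
cells are rich. Partition $[1,m]$ into as few rich intervals as possible and
call them \emph{pieces}. A \emph{segment} is a non-empty union of
consecutive pieces. By minimality,
\begin{equation} \label{eq:min}
\text{no segment with two or more pieces is rich.}
\end{equation}

For each piece $I$ fix a run that attains $F(I)$, its \emph{witness}. Let
$s^-$ be the joint strategy that agrees on each piece with the start of its
witness. By Note \ref{not:replay} all witnesses can be replayed from $s^-$,
one after another. Let $s^0$ be the result.

Fix an improvement path $\xi$ generated by $f$ that starts in $s^0$ and
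number its steps $1,2,\ldots$. Let $\tau(v)$ be the step in which the cell
$v$ first moves. These numbers are finite and distinct. For a segment $U$
let $t(U)=\max_{v\in U}\tau(v)$, and let $z(U)$ be the cell at which the
maximum is attained. Let $M(U)$ be the number of moves that the cells of $U$
make in the first $t(U)$ steps of $\xi$. Clearly $M(U)\geq|U|$. With $I$
ranging over the pieces of $U$, put
\[
\Phi(U)=\sum_I\varphi(|I|),\qquad H(U)=\sum_I|I|\log_b\frac{|U|}{|I|}.
\]
Then
\begin{equation} \label{eq:phi}
\varphi(|U|)=\Phi(U)+\varepsilon H(U).
\end{equation}
Further, if $U$ is partitioned into segments $U_1,\ldots,U_r$, then
\begin{equation} \label{eq:chain}
H(U)=\sum_{i=1}^rH(U_i)+\sum_{i=1}^r|U_i|\log_b\frac{|U|}{|U_i|},
\end{equation}
where by concavity the last sum is at most $|U|\log_br$.

Call a segment $U$ \emph{busy} if $H(U)\leq16M(U)$, or equivalently
$4\varepsilon H(U)\leq M(U)$.

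\hd{Part 2: all segments are busy.}

We first draw two consequences of (\ref{eq:min}).

\hd{Claim 1.}
Let the segment $W$ consist, from left to right, of a piece $I$, a busy
segment $V$ and a piece $J$. If $t(V)<t(I)$ and $t(V)<t(J)$, then
$H(V)\leq|W|/3$.

\hd{Proof.}
Start in $s^-$ and replay the witnesses of the pieces of $W$. The cells
$z(I)$ and $z(J)$ do not move in the first $t(V)$ steps of $\xi$, so we can
go on to replay the moves made between them in these steps. This shows that
$F(W)\geq\Phi(W)+M(V)$. By (\ref{eq:min}), (\ref{eq:phi}) and
(\ref{eq:chain}),
\[
4\varepsilon H(V)\leq M(V)<\varepsilon H(W)
\leq\varepsilon H(V)+\varepsilon|W|\log_b3,
\]
and $\log_b3\leq1$. \HB

\hd{Claim 2.}
Let the segment $W$ consist, from left to right, of a segment $X$ with last
piece $I$, a busy segment $V$ and a piece $J$. Suppose that
\[
t(I)<t(J),\qquad t(V)<t(J),\qquad b|X|\leq|V|,\qquad|J|\leq2b|V|.
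\]
Then every cell $v\in X\setminus I$ moves in one of the steps
$t(I),\ldots,t(J)-1$ of $\xi$. The same holds with left and right exchanged.

\hd{Proof.}
Suppose that $v$ does not. Put $u=z(I)$ and $w=z(J)$, so that $v<u<w$. Let
$s^1$ be the joint strategy reached in $\xi$ after $t(I)-1$ steps. Take a
joint strategy that agrees with $s^1$ on $[v,u)$, with $s^0$ on the cells of
$I$ from $u$ onwards, and with $s^-$ on $V\cup J$. From it we proceed in
three phases.
\begin{enumerate}
\item Replay the witnesses of the pieces of $V\cup J$. The result agrees
with $s^0$ on $[u,w]$.
\item Neither $u$ nor $w$ moves in the steps $1,\ldots,t(I)-1$ of $\xi$.
Replay the moves made between them in these steps. The result agrees with
$s^1$ on $[v,w]$.
\item Neither $v$ nor $w$ moves in the steps $t(I),\ldots,t(J)-1$ of $\xi$.
Replay the moves made between them in these steps.
\end{enumerate}
Only cells strictly between the ends of $W$ have moved. As $t(V)<t(J)$, the
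last two phases include all moves counted in $M(V)$. Hence
\[
F(W)\geq\Phi(V)+\varphi(|J|)+M(V).
\]
On the other hand,
\[
\varphi(|W|)=\varphi(|V|)+\varphi(|J|)+\varepsilon\Bigl(|X|\log_b|W|
+|V|\log_b\frac{|W|}{|V|}+|J|\log_b\frac{|W|}{|J|}\Bigr).
\]
The first term in the brackets is at most $b|X|\leq|V|$. The second is at
most $2|V|$, because $|W|\leq(2b+2)|V|\leq b^2|V|$. By (\ref{eq:log}) the
third is at most $|X|+|V|\leq2|V|$. So by (\ref{eq:phi})
\[
\varphi(|W|)\leq\Phi(V)+\varphi(|J|)+\varepsilon H(V)+5\varepsilon|V|.
\]
Since $\varepsilon H(V)+5\varepsilon|V|\leq(\frac14+\frac5{64})M(V)$, the
segment $W$ is rich, contrary to (\ref{eq:min}). The mirror image is proved
in the same way. \HB

\hd{Claim 3.} Every segment $U$ is busy.

\hd{Proof.}
We use induction on the number of pieces in $U$. For a single piece
$H(U)=0$. So let $U$ have several pieces and assume that all segments
properly contained in $U$ are busy.

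Let $I^*$ be the piece that contains $z(U)$. Call a piece of $U$ a
\emph{record} if its value of $t$ exceeds that of all pieces of $U$ to its
left, or that of all pieces of $U$ to its right. The two end pieces and
$I^*$ are records. The records to the left of $I^*$ are of the first kind,
those to its right are of the second kind, and $I^*$ is of both. A
\emph{gap} is the segment between two consecutive records that are not
adjacent. The records and the gaps partition $U$; we call them \emph{parts}.

Each gap $V$, together with the two records next to it, satisfies the
assumptions of Claim 1. A record is next to at most two gaps, so the sum of
$H(V)$ over all gaps is at most $\frac23|U|$. For $v\in U$ let $P_v$ be the
part that contains $v$ and put $\lambda(v)=\log_b(|U|/|P_v|)$. By
(\ref{eq:chain})
\begin{equation} \label{eq:lambda}
H(U)\leq|U|+\sum_{v\in U}\lambda(v).
\end{equation}

Write $d(v,P)=\min_{u\in P}|u-v|$. Call a cell $v\in U\setminus I^*$
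\emph{typical} if
\[
|U|\leq b\,d(v,I^*)\qquad\text{and}\qquad
|P|\leq b\,d(v,P)\ \text{ for every part }P\neq P_v.
\]
At most $2x$ cells outside an interval are at distance less than $x$ from
it. So at most $4|U|/b$ cells of $U\setminus I^*$ are not typical. As
$\lambda(v)\leq\log_bm\leq b/4$, they contribute at most $|U|$ to the sum in
(\ref{eq:lambda}). By (\ref{eq:log}) the cells of $I^*$ also contribute at
most $|U|$.

Let now $v$ be typical and let $M_v$ be the number of its moves in the first
$t(U)$ steps of $\xi$. We show that
\begin{equation} \label{eq:typical}
\lambda(v)\leq6M_v+7.
\end{equation}
Put $K=\lfloor(\lambda(v)-1)/6\rfloor$. It suffices to prove $M_v\geq K$, so
let $K\geq1$. By symmetry we may assume that $v$ lies to the left of $I^*$.
We consider only the parts to the right of $P_v$, up to and including $I^*$,
and write $d(P)$ for $d(v,P)$.

The first of these parts is at distance at most $|P_v|$ from $v$. If $P'$ is
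the part that follows $P$, then $d(P')=d(P)+|P|\leq(b+1)d(P)$. Take a number
$x$ with $|P_v|\leq x\leq|U|/b$. As $d(I^*)\geq x$, there is a first part
$P$ with $d(P)\geq x$, and it satisfies $d(P)\leq(b+1)x$. Either $P$ or the
next part is a record. Since $(b+1)^2\leq b^3$, we have found a record $R$
with
\[
x\leq d(R)\leq b^3x.
\]
Apply this to $x=b^{6i}|P_v|$ for $i=0,\ldots,K$, which is allowed because
$b^{6K}|P_v|\leq|U|/b$. We get records $R_0,\ldots,R_K$ of the first kind
with $d(R_0)\geq|P_v|$ and $d(R_{i+1})\geq b^3d(R_i)$.

Fix $i<K$ and put $I=R_i$ and $J=R_{i+1}$. Let $X$ be the segment that
begins with $P_v$ and ends with $I$, and let $V$ be the set of cells between
$I$ and $J$. Then
\begin{align*}
|X|&\leq|P_v|+d(I)+|I|\leq(b+2)\,d(I),\\
|V|&=d(J)-d(I)-|I|\geq d(J)-(b+1)\,d(I)\geq d(J)/2.
\end{align*}
Hence, using $b\geq4$,
\[
b|X|\leq b(b+2)\,d(I)\leq b^3d(I)/2\leq|V|
\qquad\text{and}\qquad|J|\leq b\,d(J)\leq2b|V|.
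\]
The segment $V$ is busy by the induction hypothesis. Also $t(I)<t(J)$ and
$t(V)<t(J)$, because $J$ is a record of the first kind. By Claim 2 the cell
$v$ moves in one of the steps $t(R_i),\ldots,t(R_{i+1})-1$. These $K$ ranges
of steps are disjoint and precede the step $t(U)$. So $M_v\geq K$, which
proves (\ref{eq:typical}).

Inserting all these bounds into (\ref{eq:lambda}) we obtain
\[
H(U)\leq3|U|+6M(U)+7|U|\leq16M(U).
\]
\HB

\hd{Part 3: the bound on $k$.}

Let $A=[1,m]$. Cell 1 does not move in the run from $s^-$ to $s^0$, which
has at least $\Phi(A)$ steps. The cell $z(A)$ does not move in the first
$t(A)-1$ steps of $\xi$. So Note \ref{not:short} gives $\Phi(A)\leq k$ and
$M(A)=t(A)\leq k+1$. By (\ref{eq:phi}) and Claim 3
\[
\tfrac1{64}\,m\log_bm=\Phi(A)+\varepsilon H(A)\leq k+\tfrac14(k+1).
\]
Thus $k\geq\frac1{80}m\log_bm-\frac15$, and the theorem follows. \HB

\medskip
A chain has diameter $n-1$ and a ring has diameter $\lfloor n/2\rfloor$.
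Together with Corollary \ref{cor:upper} this yields the result announced in
the title.

\begin{corollary}
For the chain and for the undirected ring $G$ with $n$ nodes,
\[
T(G)=\Theta\Bigl(\frac{n\log n}{\log\log n}\Bigr).
\]
The same holds for every family of connected undirected graphs of diameter
$\Omega(n)$.
\end{corollary}

In \cite{AS19} a game is said to \emph{admit} self-stabilization in $k$
steps if this is achieved whichever better responses the players choose. In
such a game on $G$ every local scheduler ensures self-stabilization in $k$
steps, so Theorem \ref{thm:lower} applies to it as well.

\section{Related work and discussion}

Earlier step counts for Dijkstra's problem treat one solution at a time. The
exact count for his first solution is due to \cite{AS19}, from which we took
the framework. His three-state solution was proved correct in \cite{Dij86},
and its worst case was placed between $\frac{11}6n^2-O(n)$ and
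$\frac{67}{18}n^2+O(n)$ in \cite{CSZ10}. The solution of \cite{CSZ10} that
takes $\frac56n^2+O(n)$ steps also has three states. Ours uses more states
and its constants are large, so the gain is asymptotic. We know of no
earlier subquadratic solution on the undirected ring, and of no earlier
superlinear lower bound that covers all solutions there.

Several ingredients of our proofs are borrowed. A privilege that travels up
and down a chain occurs already in the four-state solution of \cite{Dij74},
and our calls and returns resemble the propagation of information with
feedback, see \cite{BDPV07}. Probing to geometrically growing distances is
familiar from the election algorithm of \cite{HS80}. Lemma \ref{lem:order}
is an instance of the standard commutation argument for asynchronous systems
\cite{Kel75}. Passing a privilege around a spanning tree, as in Corollary
\ref{cor:upper}$(iii)$, is standard too, see \cite{DIM93}.

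Gluing together costly executions of short intervals is the method behind
the $\Omega(n\log n)$ bound of \cite{Bur80} on the number of messages needed
to elect a leader. That bound depends on the machines not knowing their
surroundings. Here a leader may be given and every machine may know the
whole network, so the only source of difficulty is the initial state. The
adversary has to spend space to plant activity. This is the role of the
segment $X$ in Claim 2 and the origin of the factor $\log\log n$. Theorem
\ref{thm:upper} shows that this loss cannot be avoided.

It matters that we use Dijkstra's notion of legitimacy and count all moves
in the worst case. For example, the snap-stabilizing algorithms of
\cite{BDPV07} meet their specification from the very start. This does not
conflict with Theorem \ref{thm:lower}, since their specification does not
ask that only one machine be able to move. For the same kind of reason the
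theorem says nothing about the number of rounds, or about the expected time
of randomized algorithms.

Two questions remain. With a constant number of strategies we reach
$O(n^{1+\varepsilon})$ steps, and we do not know whether the optimal bound
can be attained in this way. Also, our solution relies on a scheduler, as do
the games of \cite{AS19} that model Dijkstra's solutions. We have not shown
that $O(n\log n/\log\log n)$ steps can be achieved when the players may
choose arbitrary better responses.

\end{document}
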